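# The Price of Retrieving from the Training Set: Tight Generalization Bounds for Kernel Retrieval Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrieval-based classifier often uses one sample twice, as its training set and as the index it retrieves from. Basu, Rawat and Zaheer analyzed kernel models of this kind and obtained a generalization bound of order $N^{-1/2}$, where $N$ is the number of retrieved examples. Under their assumptions, we determine the worst-case gap between the training risk and the risk of the deployed model. Suppose there are $n$ training examples, each excluded from its own retrieved set, and the feature map is Lipschitz. Then the gap is
$$\min\big\{\sqrt{N/n},\ (nN)^{-1/4}\big\}$$
up to logarithmic factors. It first rises and then falls with $N$, and its peak value is $n^{-1/3}$. The lower bound is a keyword retrieval problem, built from an affine plane, in which a scorer of bounded norm recognizes a training example by its absence from the retrieved set. The peak is already attained by a binary support vector machine, whose excess hinge risk can be of order $n^{-1/3}$, against $n^{-1/2}$ with a held-out index. For $\alpha$-Hölder feature maps the corresponding optimal rate is $n^{-\alpha/(1+2\alpha)}$.

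## 1 Introduction

Retrieval lets a small model consult labeled examples when it makes a prediction. In a common recipe, each training input is augmented with its neighbors in the training set, and a scorer is fitted to the augmented inputs. At test time the scorer retrieves from the same set. The augmented examples are dependent, so the usual generalization theory does not apply to them.

Basu, Rawat and Zaheer (2022), henceforth BRZ, gave a guarantee for this recipe. Their scorer is a kernel machine that reads the input and the mean embedding of the examples within distance $r$ of it. When about $N$ examples are retrieved, they bound the uniform deviation of the empirical risk by $\tilde O(n^{-1/2}+N^{-1/2})$. This bound improves steadily with $N$, and it vanishes only if $N$ grows faster than $\log n$.

Their benchmark is an idealized model that receives the exact local distribution at test time. A deployed model receives a retrieved set, which is as noisy as those seen in training. One might hope that the noise cancels and leaves the parametric rate $n^{-1/2}$. Indeed, that rate holds for each fixed scorer, and it holds uniformly if the index is independent of the training set. This raises the question: *How much can a model overfit because it retrieves from its own training set?*

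We answer this question in the setting of BRZ (Sec. 2). The table lists the worst-case gaps for Lipschitz feature maps, ignoring logarithms.

| A training example retrieves from | Benchmark | Gap | Source |
|---|---|---|---|
| the training set | idealized risk | $N^{-1/2}$ | BRZ |
| the training set, itself included | deployed risk | $N^{-1}+(nN)^{-1/4}$ | Cor. 3.4 |
| the training set, itself excluded | deployed risk | $\min\{\sqrt{N/n},(nN)^{-1/4}\}$ | Thms. 3.1, 3.3 |
| an independent index | deployed risk | $n^{-1/2}$ | standard |

In Sec. 3 we construct a problem in which a scorer magnifies the absence of one example far beyond that example's weight $1/N$ in a retrieved average. We then prove that no problem is worse, up to a logarithmic factor. In Sec. 4 we show that the slow rate also affects the regularized empirical risk minimization (ERM) proposed by BRZ, with two classes and the hinge loss.

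Our contributions are: 1) a lower bound on the generalization gap at every retrieval size; 2) a matching upper bound, valid in every metric space; 3) the optimal rate $n^{-\alpha/(1+2\alpha)}$ when nothing is assumed about the retrieval size; and 4) a polynomial separation in excess risk between retrieving from the training set and from a held-out index.

## 2 Problem setup

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Hilbert spaces are separable, and all maps and the retrieval relation are measurable.

### 2.1 Kernel classification in extended feature space

Let $\mathcal S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$ and $n\ge2$, be drawn i.i.d. from a distribution $\mathsf D$ on $\mathcal X\times\mathcal Y$. Here $(\mathcal X,\mathrm d)$ is a metric space and $2\le|\mathcal Y|<\infty$. Given a radius $r$, define
$$\mathcal R^x=\{j\in[n]:\mathrm d(x,x_j)\le r\},\qquad \mathcal R_i=\mathcal R^{x_i}\setminus\{i\},\qquad N(x)=\mathbb E|\mathcal R^x|.$$

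Let $\psi$ be the feature map of a kernel on $\mathcal X\times\mathcal Y$, with values in a Hilbert space $H_0$. A set $J\subseteq[n]$ is represented by its mean embedding
$$\Psi(J)=\frac1{|J|}\sum_{j\in J}\psi(z_j),\qquad \Psi(\emptyset)=0.$$
Let $k_{\mathcal X}$ be a kernel on $\mathcal X$. Let $\kappa$ be a kernel on the unit ball of $H_0$, with feature map $\varphi$. Write $H$ for the reproducing kernel Hilbert space of $k_{\mathcal X}(x,x')\kappa(u,u')$. The class of scorers is
$$\mathcal F=\Big\{f=(f_y)_{y\in\mathcal Y}:\ \Omega(f):=\sum_y\|f_y\|_H^2\le1\Big\}.$$

We use Assumptions D.1–D.3 of BRZ, with all constants normalized to one.

**Assumption 2.1.** The loss $\ell(v,y)$ is $1$-Lipschitz in $v\in\mathbb R^{\mathcal Y}$ for $\|\cdot\|_\infty$, and $|\ell(0,y)|\le1$. The quantities $k_{\mathcal X}(x,x)$, $\|\psi(z)\|$ and $\|\varphi(u)\|$ are at most $1$. For some $\alpha\in(0,1]$, we have $\|\varphi(u)-\varphi(u')\|\le\|u-u'\|^\alpha$.

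An *instance* is a choice of metric space, distribution, radius, kernels and loss satisfying Assumption 2.1. It has *retrieval size $N$* if $N\le N(X)\le4N$ almost surely. After rescaling, the case $\alpha=1$ covers linear, polynomial and Gaussian kernels $\kappa$. It is the case displayed in Theorem 4.1 of BRZ.

### 2.2 Empirical, deployed and idealized risks

For $z=(x,y)$, write $g_f(z,J)=\ell(f(x,\Psi(J)),y)$. Let $Z=(X,Y)\sim\mathsf D$ be independent of $\mathcal S$. The empirical risk, the deployed risk and the generalization gap are
$$\widehat R(f)=\frac1n\sum_{i=1}^ng_f(z_i,\mathcal R_i),\qquad R_{\mathcal S}(f)=\mathbb E_Z\,g_f(Z,\mathcal R^X),\qquad \mathrm{Gap}=\sup_{f\in\mathcal F}\big|\widehat R(f)-R_{\mathcal S}(f)\big|.$$
Excluding $i$ from $\mathcal R_i$ keeps an example from retrieving its own label. Read literally, the definition in BRZ does not exclude it. We therefore also consider $\mathrm{Gap}^{\rm in}$, defined with $\mathcal R^{x_i}$ in place of $\mathcal R_i$.

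The idealized risk of BRZ replaces $\Psi(\mathcal R^X)$ by the mean of $\psi$ under $\mathsf D$ conditioned on the ball around $X$. Their Theorem D.4 bounds its distance from the empirical risk by $\tilde O(n^{-1/2}+N^{-\alpha/2})$. Applying their embedding estimate at the test point gives the same order for $\mathrm{Gap}$.

For the idealized risk, the term $N^{-1/2}$ cannot be improved. Let $\psi(z)$ be a fair sign independent of $x$, and take $\kappa(u,u')=uu'$, $f_1=u$ and $\ell(v,y)=|v_1|$. The idealized risk is zero, while $\mathbb E\widehat R(f)$ and $\mathbb ER_{\mathcal S}(f)$ are both of order $N^{-1/2}$. This bias is common to training and deployment, so it does not measure overfitting.

## 3 Worst-case generalization gap

Define
$$\rho(n,N)=\min\big\{\sqrt{N/n},\,(nN)^{-1/4}\big\},\qquad \Lambda=\min\big\{\sqrt{|\mathcal Y|},\ \log^{3/2}(2n|\mathcal Y|)\big\}.$$
The factor $\Lambda$ comes from the ordinary Rademacher complexity of $\mathcal F$, and the same logarithm appears in the bound of BRZ. The results of this section are proved in Appendix B.

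### 3.1 Lower bounds from keyword retrieval

**Theorem 3.1.** For every $1\le N\le n/4$, there is an instance with $\alpha=1$, retrieval size $N$ and $O(n^4)$ classes such that
$$\mathbb P\Big[\sup_{f\in\mathcal F}\big(R_{\mathcal S}(f)-\widehat R(f)\big)\ge\frac{\rho(n,N)}{300}\Big]\ge\frac14.$$
In this instance the metric is Euclidean, $\psi$ is one-dimensional, $k_{\mathcal X}$ is constant and $\kappa$ is affine.

The inputs can be viewed as documents with $s$ keywords each, where distinct documents share at most one keyword. Every example carries a random sign. A query retrieves the examples that share a keyword with it and averages their signs.

The scorer stores the sign counts of each keyword. For a new query, pooling the counts of its keywords reproduces the retrieved average exactly. For a training query, the pooled counts include its own sign $s$ times, while the retrieved average omits it. The two values then differ by about $s/N$.

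There are about $ns^2/N$ keywords. Storing their counts at amplitude $\gamma$ costs squared norm $\gamma^2ns^2/N$. The resulting gap has order $\min\{s/N,\sqrt{N/n}/s\}$, and the best $s\ge1$ gives $\rho(n,N)$.

This construction uses many class scores to hold the counts. Storing the sign sums modulo $2s$ retains part of the magnification with only two classes.

**Proposition 3.2.** For $n^{1/3}\le N\le\min\{n^{3/4},n/4\}$, there is a binary instance with $\alpha=1$, retrieval size $N$ and affine kernels such that $\mathbb E\,\mathrm{Gap}\ge c\,(nN^2)^{-1/5}$.

For $N=n^\beta$ with $1/3<\beta<3/4$, this is polynomially larger than $1/N+n^{-1/2}$. So even with two classes, the gap is not bounded by the influence of one neighbor plus the Rademacher complexity.

### 3.2 A matching upper bound

**Theorem 3.3.** Consider any instance, and let $1\le N\le n$ and $0<\delta\le1/2$. Each of the following bounds holds with probability at least $1-\delta$. Each also holds in expectation with the factor $\log(1/\delta)$ removed.

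(a) If $N(X)\le N$ almost surely, then $\mathrm{Gap}\le C\Lambda\log(1/\delta)\sqrt{N/n}$.

(b) If $N(X)\ge N$ almost surely, then $\mathrm{Gap}\le C\Lambda\log(1/\delta)\,(nN)^{-\alpha/(2+2\alpha)}$.

(c) With no condition on $N(\cdot)$, we have $\mathrm{Gap}\le C\Lambda\log(1/\delta)\,n^{-\alpha/(1+2\alpha)}$.

The proof removes a small random part of the index and treats it as a held-out sample. For large $N$, the removal barely moves the embeddings. For small $N$, its effect can be undone exactly with signed weights.

**Implications of the bounds.** For $\alpha=1$, Theorems 3.1 and 3.3 match up to $O(\log^{3/2}n)$ for all $1\le N\le n/4$, over instances with $O(n^4)$ classes. The worst-case gap is parametric for constant $N$, rises to $n^{-1/3}$ at $N\asymp n^{1/3}$, and is parametric again at $N\asymp n$. In particular, the retrieved set need not grow for the model to generalize, and enlarging it can make the worst case worse.

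For every $\alpha$ we have $(nN)^{-\alpha/(2+2\alpha)}\le N^{-\alpha/2}$. For $\alpha=1$, part (b) alone improves on the rate of BRZ by the factor $(N/n)^{1/4}$.

If examples may retrieve themselves, only the range $N\le n^{1/3}$ changes.

**Corollary 3.4.** Let $\alpha=1$ and $1\le N\le n/4$. Every instance of retrieval size $N$ satisfies
$$\mathbb E\,\mathrm{Gap}^{\rm in}\le C\big(N^{-1}+\Lambda(nN)^{-1/4}\big).$$
Some such instance, with $O(n^4)$ classes, satisfies $\mathbb E\,\mathrm{Gap}^{\rm in}\ge c\,(N^{-1}+(nN)^{-1/4})$.

## 4 Excess risk of regularized ERM

The losses in Sec. 3.1 are designed for the lower bounds, and a large uniform gap need not harm a particular learner. We now fix $\mathcal Y=\{\pm1\}$ and the hinge loss
$$\ell(v,y)=\Big(\tau-y\,\frac{v_+-v_-}2\Big)_+,\qquad\tau=\frac14.$$
The margin $1/4$ reflects our normalization of $\mathcal F$.

We consider two learners. *Constrained ERM* minimizes $\widehat R$ over $\mathcal F$. *Regularized ERM*, as in BRZ, minimizes $\widehat R+\lambda\Omega$, where $\lambda>0$ may depend on $n$, $N$ and $\alpha$. Proofs are in Appendix C.

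**Theorem 4.1.** Let $\alpha\in(0,1]$ and $C\log n\le N\le n$. Fix either learner, with any $\lambda$. There is a binary hinge-loss instance with $\mathcal X\subset\mathbb R$ and retrieval size $N$ such that, with probability at least $1-1/n$, every solution $\hat f$ satisfies
$$R_{\mathcal S}(\hat f)-\inf_{f\in\mathcal F}R_{\mathcal S}(f)\ \ge\ c\min\big\{\sqrt{N/n},\,N^{-\alpha}\big\}.$$

**Implications of the excess risk bound.** The excess risk of constrained ERM is at most $2\,\mathrm{Gap}$, and $\Lambda\le\sqrt2$ for two classes. Take $N=n^{1/(1+2\alpha)}$ and compare with Theorem 3.3(c). For large $n$, both the worst-case expected gap and the worst-case expected excess risk of constrained ERM are
$$\Theta\big(n^{-\alpha/(1+2\alpha)}\big),$$
with no logarithmic slack. No schedule for $\lambda$ gives a better worst-case rate.

In contrast, suppose half of the sample serves only as the index, in both training and deployment. The other half is then conditionally i.i.d. By (A.3) below, constrained ERM comes within $O(n^{-1/2})$ of the best scorer for that index, in expectation.

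The slow rate requires a scorer chosen from the data, and it depends on the loss.

**Proposition 4.2.** Let $\alpha=1$, with any radius. Every fixed $f\in\mathcal F$ satisfies $\mathbb E|\widehat R(f)-R_{\mathcal S}(f)|\le C/\sqrt n$. If the loss is replaced by the square loss $\|v-e_y\|_2^2$, where $e_y$ is the $y$-th basis vector, then $\mathbb E\,\mathrm{Gap}\le C/\sqrt n$.

## 5 Related work and discussion

**Retrieval-based models.** The model and its assumptions are due to BRZ, who adapted the domain generalization analysis of Deshmukh et al. (2019). Basu, Rawat and Zaheer (2024) analyze a jointly trained retriever and predictor with a separate data store, where the dependence studied here is absent. Zhu et al. (2026) treat retrieval-based in-context learning as domain adaptation. We know of no earlier lower bound beyond the parametric one for the deployed risk of the BRZ model.

**Leave-one-out estimates and leakage.** Rogers and Wagner (1978) proved a mean squared error of order $k/n$ for the leave-one-out estimate of a fixed $k$-local rule. Devroye and Wagner (1979) obtained exponential bounds. Comparing leave-one-out with held-out blocks, as in Theorem 3.3(b), is a classical device from this literature.

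Bax, Weng and Tian (2019) correct held-out estimates by inclusion–exclusion and obtain confidence intervals of width $O(\sqrt{(k+\log n)/n})$ for one nearest neighbor classifier. Theirs is the closest precedent we know for the proof of Theorem 3.3(a). Our weights are the standard inverse of random thinning, in the spirit of Good and Toulmin (1956).

Prokhorenkova et al. (2018) observed that a leave-one-out average reveals the omitted value to a model that knows the full average. Our lower bounds start from this observation. They determine how large the leak can be for a scorer of bounded norm, and they magnify it through overlapping neighborhoods.

**Stability and sample reuse.** Foster et al. (2019) treat stable data-dependent classes. Their Rademacher bound contains a term $\beta\sqrt n$, where $\beta$ is the uniform stability. Even granting $\beta\asymp1/N$, this term exceeds $(nN)^{-1/4}$ by the factor $(n/N)^{3/4}$. Chen, Syrgkanis and Austern (2022) show that stability can replace sample splitting in debiased estimation. Van der Laan (2026) gives Donsker-type conditions under which ERM with in-sample nuisance estimates keeps its rate. Theorem 4.1 exhibits a setting in which the rate is lost.

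**Conclusion and future direction.** For Lipschitz feature maps, we have determined the worst-case gap of the BRZ model at every retrieval size, up to logarithms. For every Hölder exponent, we have determined the worst case over all sizes.

Beyond the peak, our matching lower bound uses $\alpha=1$, polynomially many classes and a nonconvex loss. The exact rate in that range remains open for two classes and for $\alpha<1$. Theorem 4.1 concerns the surrogate risk and uses kernels that depend on $n$. It would be useful to know the rates for fixed standard kernels.

## Appendix A. Preliminaries

For a real random variable $V$, write $\|V\|_t=(\mathbb E|V|^t)^{1/t}$.

**Sensitivity.** Assumption 2.1 and the reproducing property give the first two bounds below. The third, for $j\notin J$, follows from the definition of $\Psi$.
$$|g_f|\le2,\qquad|g_f(z,J)-g_f(z,J')|\le\|\Psi(J)-\Psi(J')\|^\alpha,\qquad\|\Psi(J\cup\{j\})-\Psi(J)\|\le\frac2{|J|+1}.\tag{A.1}$$

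**Inverse moments.** Let $K\sim\mathrm{Bin}(m,\pi)$ with $m\ge n-1$, and let $t\ge1$ be an integer. We have $K+j\le j(K+1)$ for $j\ge1$, and direct summation gives $\mathbb E[K!/(K+t)!]\le m!/((m+t)!\,\pi^t)$. Hence $\mathbb E(K+1)^{-t}\le t!/(n\pi)^t$, and
$$\|1/(K+1)\|_t\le t/(n\pi).\tag{A.2}$$

**Rademacher complexity.** Fix $1\le b\le n$ triples $(x_i,u_i,y_i)$ with $\|u_i\|\le1$, and let $\epsilon_i$ be independent fair signs. Put $V_f=\sum_{i\le b}\epsilon_i\ell(f(x_i,u_i),y_i)$. Lei et al. (2019), as restated in Proposition D.6 of BRZ, prove
$$\mathbb E\sup_{f\in\mathcal F}V_f\le16\sqrt{b\log2}\,\big(1+\log^{3/2}(\sqrt2\,b|\mathcal Y|)\big).$$
The contraction inequality of Maurer (2016) bounds the same expectation by
$$\sqrt2\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,y}\epsilon_{iy}f_y(x_i,u_i)\le\sqrt{2b|\mathcal Y|}.$$
Since $0\in\mathcal F$, we have $\sup_f|V_f|\le|V_0|+\sup_f(V_f-V_0)+\sup_f(V_0-V_f)$. Therefore
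$$\mathbb E_\epsilon\sup_{f\in\mathcal F}|V_f|\le C\Lambda\sqrt b.\tag{A.3}$$

We also use the Kahane–Khintchine inequality (Ledoux and Talagrand, 1991, Ch. 4). It states that the norm $V$ of a Rademacher sum in any normed space satisfies $\|V\|_t\le C\sqrt t\,\mathbb EV$ for $t\ge1$.

## Appendix B. Proofs for Section 3

### B.1 The keyword space

Let $1\le N\le n/4$, and let $s\ge2$ be an integer. By Bertrand's postulate there is a prime
$$p\in\Big[\frac{ns}{4N},\frac{ns}{2N}\Big].\tag{B.1}$$
In particular $p\ge s$. Let $\mathcal L$ be the set of the $sp$ lines in $\mathbb F_p^2$ with slopes $0,\dots,s-1$. Each point lies on $s$ of these lines, and two distinct points share at most one.

Let $\mathcal X=\mathbb F_p^2$, and identify each point with its incidence vector in $\{0,1\}^{\mathcal L}$. Distinct points are at squared Euclidean distance $2s-2$ if they share a line of $\mathcal L$, and $2s$ otherwise. Take $r^2=2s-2$ and let $X$ be uniform. Then
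$$N(x)=\frac{n\,(s(p-1)+1)}{p^2}\in\Big[\frac{ns}{2p},\frac{ns}p\Big]\subseteq[N,4N].$$

Each example carries an independent fair sign $\sigma$, and $\psi(z)=\sigma$. Take $\kappa(u,u')=(1+uu')/2$. Its feature map $(1,u)/\sqrt2$ satisfies Assumption 2.1 with $\alpha=1$.

Call a test input *fresh* if it differs from all the $x_j$. Call a training input $x_i$ *unique* if it differs from all the other $x_j$. We use two counting facts.

- **(F1)** If $x$ is fresh, counting examples over the lines through $x$ counts each member of $\mathcal R^x$ once, and nothing else.
- **(F2)** If $x_i$ is unique, counting over the lines through $x_i$ counts each member of $\mathcal R_i$ once, example $i$ exactly $s$ times, and nothing else.

### B.2 Proof of Theorem 3.1

**Parameters.** Put $a=N^{3/4}n^{-1/4}$ and $s=1+\lceil16a\rceil$. Then
$$16a\le s\le18\max\{1,a\}\le18N.$$
By (B.1), $p\le9n$ and $p^2\ge16n\sqrt{n/N}\ge32n$. Set
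$$\gamma=\tfrac12\min\big\{s/(50N),\ (sp)^{-1/2}\big\}.$$
We have $s/(50N)\ge\frac{16}{50}(nN)^{-1/4}$ and $(sp)^{-1/2}\ge\sqrt{N/n}/s\ge\rho(n,N)/18$. Thus $\gamma\ge\rho(n,N)/36$.

**Labels.** Take $k_{\mathcal X}\equiv1$ and $Y=(X,\sigma)$, in the label set
$$\mathcal Y=(\mathbb F_p^2\times\{\pm1\})\ \sqcup\ \{*\}\ \sqcup\ (\mathcal L\times\{0,\dots,n\}^2).$$
The last two parts have probability zero and only supply score coordinates. Since $s\le p\le9n$, we have $|\mathcal Y|=O(n^4)$.

A *table* $w$ assigns a pair $(w_L^+,w_L^-)\in\{0,\dots,n\}^2$ to each line $L$. Let $e_w\in\{0,1\}^{\mathcal Y}$ have ones exactly at the $sp$ coordinates $(L,w_L^+,w_L^-)$. Let $e_*$ be the basis vector of $*$. With $0/0=0$, define
$$m_w(x)=\frac{\sum_{L\ni x}(w_L^+-w_L^-)}{\sum_{L\ni x}(w_L^++w_L^-)}.$$

**Loss.** For $\xi\in\mathbb R$ and a table $w$, set
$$\ell\big(\xi e_*+\gamma e_w,\,(x,\sigma)\big)=\big(\gamma-|\xi-m_w(x)/2|\big)_+.$$
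For fixed $w$ this is $1$-Lipschitz in $\xi$. Score vectors with different tables are at $\ell_\infty$ distance at least $\gamma$, and all values lie in $[0,\gamma]$. So the function is $1$-Lipschitz on its domain.

Extend it to $\mathbb R^{\mathcal Y}$ by McShane's formula $v\mapsto\inf_{v'}\{\ell(v',y)+\|v-v'\|_\infty\}$, and truncate at $\gamma$. Set $\ell=0$ for the remaining labels. This loss satisfies Assumption 2.1 and does not depend on $\mathcal S$.

**Scorer.** Let $w$ record the numbers of positive and negative training signs on each line, and let
$$f(x,u)=\tfrac u2\,e_*+\gamma e_w.$$
The function $a_0+a_1u$ has squared $H$-norm $2(a_0^2+a_1^2)$. Hence $\Omega(f)=\frac12+2\gamma^2sp\le1$.

**Deployed risk.** For fresh $x$, (F1) gives $m_w(x)=\Psi(\mathcal R^x)$, so the loss equals $\gamma$. Thus, for every sample,
$$R_{\mathcal S}(f)\ge(1-n/p^2)\,\gamma\ge\tfrac{31}{32}\gamma.$$

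**Empirical risk.** Write $K=|\mathcal R_i|$ and $u=\Psi(\mathcal R_i)$. If $x_i$ is unique, (F2) gives
$$m_w(x_i)-u=\frac{Ku+s\sigma_i}{K+s}-u=\frac{s(\sigma_i-u)}{K+s}.$$
Suppose also that $K\le32N$ and $\sigma_iu\le0$. Then this difference has absolute value at least $s/(50N)\ge2\gamma$, so example $i$ has loss zero.

Uniqueness fails with probability at most $1/32$. By Markov's inequality, $\mathbb P[K>32N]\le1/8$. The sign $\sigma_i$ is independent of all inputs and all other signs. So the three conditions hold together with probability at least $\frac12(1-\frac1{32}-\frac18)=\frac{27}{64}$. Hence $\mathbb E\widehat R(f)\le\frac{37}{64}\gamma$.

The variable $R_{\mathcal S}(f)-\widehat R(f)$ is therefore at most $\gamma$ and has mean at least $\frac{25}{64}\gamma$. It exceeds $\gamma/8\ge\rho(n,N)/288$ with probability at least $17/56>1/4$. ∎

### B.3 Proof of Proposition 3.2

Use the keyword space with $Y=\sigma$ and $s=\lceil16(N^3/n)^{1/5}\rceil$. Since $N\ge n^{1/3}$, we have $16\le s\le17(N^3/n)^{1/5}$. Since $N\le n^{3/4}$, we have $s\ge16N/\sqrt n$, and so $p^2\ge16n$. Let $M\in[N,4N]$ be the common value of $N(x)$. Take $k_{\mathcal X}(x,x')=\frac12(1+\langle x,x'\rangle/s)$.

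For each line $L$, choose an integer $\beta_L\in[-s,s]$ congruent modulo $2s$ to the sum of the training signs on $L$. The function $u-\langle\beta,x\rangle/M$ has squared $H$-norm at most
$$4\Big(1+\frac{s\|\beta\|^2}{M^2}\Big)\le4\Big(1+\frac{s^4p}{M^2}\Big)\le4\Big(1+\frac{ns^5}{2N^3}\Big)\le C.$$
So for an absolute constant $c_1>0$, the scorer with $f_+=c_1(u-\langle\beta,x\rangle/M)$ and $f_-=0$ belongs to $\mathcal F$.

Take $\ell(v,y)=\mathrm{dist}\big(v_+,(2c_1s/M)\mathbb Z\big)$. At a query with $K$ retrieved examples and embedding $u$, the loss is $c_1D/M$, where
$$D=\mathrm{dist}\big(Mu-\langle\beta,x\rangle,\,2s\mathbb Z\big)\in[0,s].$$
At a fresh test input, (F1) gives $D\le|(M-K)u|$. At a unique training input, (F2) gives $D\ge s-|(M-K)u|$.

For both test and training queries, $\mathbb E(M-K)^2\le M+1$. Also $\mathbb Eu^2\le\mathbb E[2/(K+1)]\le2/M$ by (A.2). Cauchy–Schwarz gives $\mathbb E|(M-K)u|\le2$. Freshness and uniqueness each fail with probability at most $1/16$. Therefore
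$$\mathbb E\,\mathrm{Gap}\ge\frac{c_1}M\Big[\Big(\frac{15s}{16}-2\Big)-\Big(2+\frac s{16}\Big)\Big]\ge\frac{c_1s}{2M}\ge c\,(nN^2)^{-1/5}.\qquad∎$$

### B.4 Proof of Theorem 3.3

Let $T\subseteq[n]$ contain each index with probability $1-\eta$, independently of the other indices and of $\mathcal S$. Let $\mathcal G$ be the $\sigma$-field generated by $T$ and $(z_j)_{j\in T}$. Given $\mathcal G$, the examples outside $T$ are i.i.d. from $\mathsf D$.

**Lemma B.1.** Let $a(x,J)$, for $J\subseteq T$, be real coefficients determined by $x$ and $\mathcal G$. Put
$$h_f(z)=\sum_{J\subseteq T}a(x,J)\,g_f(z,J),\qquad W(x)=\sum_{J\subseteq T}|a(x,J)|,$$
$$U_f=\frac1{\eta n}\sum_{i\notin T}h_f(z_i)-\mathbb E_Zh_f(Z).$$
If $2\le t\le\eta n$, then
$$\Big\|\sup_{f\in\mathcal F}|U_f|\Big\|_t\le C\Lambda\sqrt{\frac t{\eta n}}\ \|W(X)\|_{2t}.$$

*Proof.* Let $b=n-|T|$. Bernstein's inequality and $t\le\eta n$ give $\|b-\eta n\|_{2t}\le C\sqrt{t\eta n}$ and $\|b\|_t\le C\eta n$. Decompose
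$$\eta n\,U_f=\sum_{i\notin T}\big(h_f(z_i)-\mathbb E_Zh_f\big)+(b-\eta n)\,\mathbb E_Zh_f.$$
Since $|h_f|\le2W$, the supremum of the absolute value of the second term has $L^t$ norm at most $C\sqrt{t\eta n}\,\|W(X)\|_{2t}$.

For the first term, symmetrize conditionally on $\mathcal G$ and apply the Kahane–Khintchine inequality. The corresponding norm is at most $C\sqrt t\,\|V\|_t$, where
$$V=\mathbb E_\epsilon\sup_f\Big|\sum_{i\notin T}\epsilon_ih_f(z_i)\Big|.$$

Fix $\mathcal S$ and $T$, and write $W_i=W(x_i)$. Terms with $W_i=0$ vanish. For every other $i\notin T$, draw a set $J_i$ with probabilities $|a(x_i,J)|/W_i$, independently of $\epsilon$. Then
$$h_f(z_i)=W_i\,\mathbb E_{J_i}\big[\operatorname{sgn}(a(x_i,J_i))\,g_f(z_i,J_i)\big].$$
Move this expectation outside the supremum by Jensen's inequality, and absorb the signs into the $\epsilon_i$. Next write $W_i=\int_0^\infty\mathbf 1\{W_i>\theta\}\,d\theta$ and apply (A.3) for each $\theta$. This gives
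$$V\le C\Lambda\int_0^\infty\sqrt{\#\{i\notin T:W_i>\theta\}}\ d\theta.$$

Let $\bar W=(b^{-1}\sum_{i\notin T}W_i^4)^{1/4}$, with $\bar W=0$ if $b=0$. The count is at most $b\min\{1,(\bar W/\theta)^4\}$, so the integral is at most $2\bar W\sqrt b$. Since $2t\ge4$, Jensen's inequality conditionally on $\mathcal G$ gives $\|\bar W\|_{2t}\le\|W(X)\|_{2t}$. By Cauchy–Schwarz, $\|V\|_t\le C\Lambda\sqrt{\eta n}\,\|W(X)\|_{2t}$. Adding the two terms and dividing by $\eta n$ proves the lemma. ∎

**Lemma B.2.** Fix $\mathcal S$ and $J\subseteq[n]$. If $\eta\le1/4$, then
$$\mathbb E_T\|\Psi(J\cap T)-\Psi(J)\|^2\le\frac{136\,\eta}{|J|+1}.$$

*Proof.* We may assume $K=|J|\ge1$. The vectors $\zeta_j=\psi(z_j)-\Psi(J)$, for $j\in J$, sum to zero and satisfy $\sum_j\|\zeta_j\|^2\le K$. Hence $\mathbb E_T\|\sum_{j\in J\cap T}\zeta_j\|^2\le\eta K$. The event $|J\cap T|\ge K/2$ therefore contributes at most $4\eta/K$.

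By Chebyshev's inequality, the complementary event has probability at most $\eta K/(K/4)^2=16\eta/K$. The squared distance never exceeds $4$. The total is at most $68\eta/K$. ∎

We now prove the theorem. For $A\subseteq\mathcal X$, define $\widehat R_A$, $R_{\mathcal S,A}$ and $\mathrm{Gap}_A$ by multiplying the loss at each query $x$ by $\mathbf 1_A(x)$. The retrieved sets are unchanged. Note that $\mathrm{Gap}_A\le4$.

Fix an integer $t\ge2$. For fixed $\mathcal S$,
$$\mathbb E_TU_f=\frac1n\sum_i\mathbb E_T[h_f(z_i)\mid i\notin T]-\mathbb E_Z\mathbb E_Th_f(Z).\tag{B.2}$$
When $i\notin T$, we have $\mathcal R^{x_i}\cap T=\mathcal R_i\cap T$. Conditioning on $i\notin T$ does not change the law of $\mathcal R_i\cap T$.

**Small retrieved sets.** Suppose that $N(x)\le N$ on $A$. Take $\eta=1/(6(N+t))$. For $J\subseteq\mathcal R^x\cap T$, set
$$a(x,J)=\mathbf 1_A(x)\Big(\frac1{1-\eta}\Big)^{|J|}\Big(\frac{-\eta}{1-\eta}\Big)^{|\mathcal R^x\cap T|-|J|},$$
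and set $a(x,J)=0$ otherwise.

Let $I=\mathcal R^x$ for a test query. For a training query with $i\notin T$, let $I=\mathcal R_i$. In both cases, for every $J\subseteq I$,
$$a(x,J)=\mathbf 1_A(x)\prod_{j\in J}\frac{\mathbf 1\{j\in T\}}{1-\eta}\prod_{j\in I\setminus J}\Big(1-\frac{\mathbf 1\{j\in T\}}{1-\eta}\Big).$$
The factors are independent. Those in the first product have mean one, and those in the second have mean zero. So the mean of $a(x,J)$ is $\mathbf 1_A(x)\mathbf 1\{J=I\}$, and (B.2) becomes the exact identity
$$\mathbb E_TU_f=\widehat R_A(f)-R_{\mathcal S,A}(f).$$

The total weight satisfies
$$W(x)=\mathbf 1_A(x)\Big(\frac{1+\eta}{1-\eta}\Big)^{|\mathcal R^x\cap T|}\le\mathbf 1_A(x)\,e^{3\eta|\mathcal R^x|}.$$
For $x\in A$, the variable $|\mathcal R^x|$ is binomial with mean at most $N$. As $6t\eta\le1$,
$$\mathbb EW(X)^{2t}\le\exp\big(N(e^{6t\eta}-1)\big)\le e^{12Nt\eta}\le e^{2t}.$$
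If $t\le\eta n$, Jensen's inequality and Lemma B.1 yield
$$\|\mathrm{Gap}_A\|_t\le C\Lambda\sqrt{t(N+t)/n}\le Ct\Lambda\sqrt{N/n}.\tag{B.3}$$
If $t>\eta n$, then $t(N+t)/n>1/6$, and (B.3) follows from $\mathrm{Gap}_A\le4$.

**Large retrieved sets.** Suppose that $N(x)\ge N$ on $A$. Take
$$\eta=\tfrac14(N^\alpha/n)^{1/(1+\alpha)}\le\tfrac14,\qquad a(x,J)=\mathbf 1_A(x)\,\mathbf 1\{J=\mathcal R^x\cap T\}.$$
Then $W\le1$. By (B.2), (A.1), Lemma B.2 and Jensen's inequality,
$$\mathrm{Gap}_A\le\mathbb E_T\sup_f|U_f|+\frac1n\sum_i\mathbf 1_A(x_i)\Big(\frac{136\eta}{|\mathcal R_i|+1}\Big)^{\alpha/2}+\mathbb E_X\,\mathbf 1_A(X)\Big(\frac{136\eta}{|\mathcal R^X|+1}\Big)^{\alpha/2}.$$
Given the query, each retrieved size is binomial with $n-1$ or $n$ trials. By (A.2), each of the last two terms has $L^t$ norm at most $C(t\eta/N)^{\alpha/2}$. Hence
$$\|\mathrm{Gap}_A\|_t\le C\Lambda\sqrt{\frac t{\eta n}}+C\Big(\frac{t\eta}N\Big)^{\alpha/2}\le C\sqrt t\,\Lambda\,(nN)^{-\alpha/(2+2\alpha)}.\tag{B.4}$$
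The first inequality uses Lemma B.1 if $t\le\eta n$, and $\mathrm{Gap}_A\le4$ otherwise.

**Combining the bounds.** Taking $A$ of full measure in (B.3) and (B.4) gives moment bounds for parts (a) and (b). For part (c), take $N=n^{1/(1+2\alpha)}$ and $A=\{x:N(x)\le N\}$, and use $\mathrm{Gap}\le\mathrm{Gap}_A+\mathrm{Gap}_{A^c}$. Both rates then equal $n^{-\alpha/(1+2\alpha)}$.

The choice $t=2$ gives the bounds in expectation. Markov's inequality gives $\mathbb P[\mathrm{Gap}>e\|\mathrm{Gap}\|_t]\le e^{-t}$, so $t=\max\{2,\lceil\log(1/\delta)\rceil\}$ gives the tail bounds. ∎

### B.5 Proof of Corollary 3.4

By (A.1) and (A.2), $\mathbb E|\mathrm{Gap}^{\rm in}-\mathrm{Gap}|\le2/N$. The upper bound follows from Theorem 3.3(b). Likewise, the instance of Theorem 3.1 has $\mathbb E\,\mathrm{Gap}^{\rm in}\ge\rho(n,N)/1200-2/N$.

For a second instance, put $q=\lfloor n/(2N)\rfloor$ and let $X$ be uniform on $[q]\times\{\pm1\}\times[0,1]$. Two distinct points are at distance $1$ if they have equal first coordinates and opposite second coordinates. Otherwise they are at distance $2$. With $r=1$ we have $N(x)=n/(2q)\in[N,2N]$.

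Let both $Y$ and $\psi$ equal the second coordinate. Take $k_{\mathcal X}\equiv1$, $\kappa(u,u')=uu'$ and $\ell(v,y)=yv_+$, with the scorer $f_+=u$, $f_-=0$.

Almost surely, a training example with $K$ other neighbors has loss $(1-K)/(1+K)=-1+2/(K+1)$. A test example with $K'$ neighbors has loss $-1+\mathbf 1\{K'=0\}$. Since $\mathbb P[K'=0]\le\mathbb P[K=0]\le\mathbb E\frac1{K+1}$, Jensen's inequality gives
$$\mathbb E\,\mathrm{Gap}^{\rm in}\ge\mathbb E\frac1{K+1}\ge\frac1{3N}.$$

The larger of the two lower bounds is at least $c(\rho(n,N)+1/N)$. Finally, $(nN)^{-1/4}$ equals $\rho(n,N)$ if $N\ge n^{1/3}$, and is at most $1/N$ otherwise. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

We first treat constrained ERM together with regularized ERM for $\lambda\le\sqrt{N/n}/200$.

**The instance.** Put
$$q=\lfloor n/N\rfloor,\qquad M=n/q\in[N,2N],\qquad\gamma=\tfrac14\min\{M^{-\alpha},q^{-1/2}\}.$$
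Let $X=(j,\sigma)$ be uniform on $[q]\times\{\pm1\}$, placed at $10j+\sigma\in\mathbb R$. With $r=2$, a query retrieves exactly its cluster $j$, so $N(x)=M$. Let $Y$ be independent of $X$, with $\mathbb P[Y=1]=3/4$. Take
$$\psi(z)=\sigma,\qquad k_{\mathcal X}(x,x')=\tfrac12(1+\mathbf 1\{x=x'\}),\qquad\varphi(u)=\tfrac34+\gamma\cos(Mu),$$
and $\kappa(u,u')=\varphi(u)\varphi(u')$. Assumption 2.1 holds, because $\frac12\le\varphi\le1$ and
$$|\varphi(u)-\varphi(u')|\le\gamma\min\{2,M|u-u'|\}\le2\gamma M^\alpha|u-u'|^\alpha\le|u-u'|^\alpha.$$

Both risks depend only on the score $(f_+-f_-)/2$, which has the form $h(x)\varphi(u)$. We write them as functions of $h$. For a given $h$, the penalty $\Omega$ is smallest at $f_\pm=\pm h\varphi$, where it equals the convex quadratic
$$Q(h)=4\min_{a\in\mathbb R}\Big\{a^2+\sum_x(h(x)-a)^2\Big\}.$$
Any function of the form $h(x)=\tau/\varphi(u_x)$ stays within $2\gamma/3$ of $1/3$. For such a function,
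$$Q(h)\le4\big(\tfrac19+\tfrac89q\gamma^2\big)\le\tfrac23.\tag{C.1}$$

**A good event.** Let $n_{x,y}$ count the examples equal to $(x,y)$, and put $n_x=n_{x,+}+n_{x,-}$. The means of $n_{x,+}$ and $n_{x,-}$ are $3M/8$ and $M/8$. By Chernoff's bound, all $4q$ counts are within $10\%$ of their means except with probability $8qe^{-M/2400}$. This is at most $1/n$ when $N\ge C\log n$. On the good event,
$$0.45M\le n_x\le0.55M,\qquad n_{x,+}-n_{x,-}\ge0.2M,\qquad n_{x,-}\ge0.1M.$$

Put $K_j=n_{(j,+)}+n_{(j,-)}$ and $A_j=n_{(j,+)}-n_{(j,-)}$. A test query in cluster $j$ and a training query at $x=(j,\sigma)$ see, respectively, the embeddings
$$u_j=\frac{A_j}{K_j},\qquad u_x=\frac{A_j-\sigma}{K_j-1}.$$

**The solution.** Let $\hat h(x)=\tau/\varphi(u_x)$. By (C.1), it defines a scorer in $\mathcal F$.

If the training examples at $x$ receive score $\xi$, their total loss is $n_{x,+}(\tau-\xi)_++n_{x,-}(\tau+\xi)_+$. This convex function has left slope at most $-0.2M$ and right slope at least $0.1M$ at $\xi=\tau$. Since $\varphi\ge1/2$, every $h$ satisfies
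$$\widehat R(h)\ge\widehat R(\hat h)+\frac1{20q}\sum_x|h(x)-\hat h(x)|.\tag{C.2}$$
Thus every constrained minimizer has $h=\hat h$.

The partial derivatives of $Q$ at $\hat h$ are $8(\hat h(x)-\bar a)$, where $\bar a=\sum_x\hat h(x)/(2q+1)$. We have
$$|\hat h(x)-\bar a|\le\frac{4\gamma}3+\frac1{4q}\le q^{-1/2}.$$
By convexity, $Q(h)\ge Q(\hat h)-8q^{-1/2}\sum_x|h(x)-\hat h(x)|$. Our bound on $\lambda$ gives $8\lambda q^{-1/2}\le1/(25q)$. With (C.2), this shows that every regularized minimizer also has $h=\hat h$.

**The excess risk.** A test score $\xi$ has expected loss
$$L(\xi)=\tfrac34(\tau-\xi)_++\tfrac14(\tau+\xi)_+\ge L(\tau)+\tfrac14|\xi-\tau|.$$
By (C.1), the function $h^\circ(j,\sigma)=\tau/\varphi(u_j)$ defines a scorer in $\mathcal F$. Its deployed risk is $L(\tau)$. The learned test score at $x=(j,\sigma)$ is $\tau\varphi(u_j)/\varphi(u_x)$. Hence
$$R_{\mathcal S}(\hat h)-R_{\mathcal S}(h^\circ)\ge\frac\gamma{32q}\sum_{j=1}^q\sum_{\sigma=\pm1}\big|\cos(Mu_j)-\cos(Mu_{(j,\sigma)})\big|.\tag{C.3}$$

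On the good event, and since $M\ge10$, both
$$M(u_j-u_{(j,+)})=\frac{2Mn_{(j,-)}}{K_j(K_j-1)}\qquad\text{and}\qquad M(u_{(j,-)}-u_j)=\frac{2Mn_{(j,+)}}{K_j(K_j-1)}$$
lie in $[1/2,2]$. Three angles that are distinct modulo $2\pi$ cannot all have the same cosine. By compactness,
$$|\cos\theta-\cos(\theta-\theta_1)|+|\cos\theta-\cos(\theta+\theta_2)|\ge c$$
for all $\theta\in\mathbb R$ and $\theta_1,\theta_2\in[1/2,2]$. So (C.3) is at least $c\gamma$, which proves the claim in this case.

**Large $\lambda$.** Suppose that $\lambda>\sqrt{N/n}/200$. Keep the inputs and the radius. Put $\varepsilon=\min\{\lambda,1/4\}$, and take $Y\equiv1$, $\kappa\equiv1$ and $k_{\mathcal X}\equiv\varepsilon^2$.

Scores are now constants $\varepsilon b$, with least penalty $2b^2$. The objective $(\tau-\varepsilon b)_++2\lambda b^2$ is minimized at $b=\varepsilon/(4\lambda)\le1/4$. The choice $b=1/\sqrt2$ lies in $\mathcal F$, and its score is below $\tau$. The excess risk is therefore at least $\varepsilon(1/\sqrt2-1/4)\ge c\sqrt{N/n}$. ∎

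### C.2 Proof of Proposition 4.2

We use a standard second-moment argument for stable rules (see, e.g., Bousquet, Klochkov and Zhivotovskiy, 2020).

Let $\Xi(z,u)$ take values in a Hilbert space, be bounded by $C$, and be $C$-Lipschitz in $u$. Put
$$G_i=\Xi(z_i,\Psi(\mathcal R_i))-\mathbb E_Z\,\Xi\big(Z,\Psi(\mathcal R^X\setminus\{i\})\big).$$
Define $G_{ij}$ in the same way, with $j$ also removed from both retrieved sets.

Both $G_i$ and $G_{ij}$ have mean zero over $z_i$, and $G_{ij}$ does not depend on $z_j$. For $i\ne j$, this fact, Cauchy–Schwarz and exchangeability give
$$\mathbb E\langle G_i,G_j\rangle=\mathbb E\langle G_i-G_{ij},G_j-G_{ji}\rangle\le\mathbb E\|G_i-G_{ij}\|^2\le C\,\mathbb E\|\Psi(\mathcal R_i)-\Psi(\mathcal R_i\setminus\{j\})\|^2.$$

By (A.1), every $J$ satisfies $\sum_j\|\Psi(J)-\Psi(J\setminus\{j\})\|\le2$. The corresponding sum of squares is at most $4$, so $\mathbb E\|\frac1n\sum_iG_i\|^2\le C/n$. The same inequality shows that restoring $i$ to $\mathcal R^X$ in each $G_i$ changes their average by at most $C/n$. Thus
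$$\mathbb E\Big\|\frac1n\sum_i\Xi(z_i,\Psi(\mathcal R_i))-\mathbb E_Z\,\Xi(Z,\Psi(\mathcal R^X))\Big\|\le\frac C{\sqrt n}.\tag{C.4}$$
Taking $\Xi(z,u)=\ell(f(x,u),y)$ proves the first claim.

For the second claim, write $f=F\Phi$. Here $\Phi(x,u)$ is the feature map of $H$, and the operator $F$ has Hilbert–Schmidt norm at most one. Then
$$\|F\Phi-e_y\|_2^2=\langle F^*F,\Phi\otimes\Phi\rangle-2\langle F,e_y\otimes\Phi\rangle+1.$$
Apart from the constant, this is a linear functional of norm at most $\sqrt5$ applied to $\Xi=(\Phi\otimes\Phi,\ e_y\otimes\Phi)$. This $\Xi$ is bounded, is Lipschitz in $u$, and does not depend on $f$. So (C.4) bounds the supremum over $\mathcal F$. ∎
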